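# A sharp oracle inequality for regularized risk minimizers with losses of polynomial growth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We sharpen the oracle inequality of Steinwart, Hush and Scovel for regularized risk minimizers whose convex loss grows with order $\alpha\in[1,2]$. Under a weaker variance bound, and without clipping, we remove $\alpha$ from the leading complexity term and reduce the other complexity term by a power of the sample size. When the variance level is at most one, each of the four resulting terms is necessary for every learning method, three up to constants and one up to a logarithmic factor. Applications include regression with the loss $|y-t|^\alpha$.

## 1. Introduction

Steinwart, Hush and Scovel [16] proved an oracle inequality for regularized risk minimizers over a reproducing kernel Hilbert space (RKHS). It needs only a growth condition on the convex loss, an entropy condition and a variance bound. Its weakness is the price it pays for the norm of the competing functions. Later work lowered this price by using additional structure. If the loss can be clipped, better bounds hold for the clipped estimator (see [17], [15, Thm. 7.23], and the recent extension [13]). For unclipped estimators there are results for the least squares loss [4, 6, 11], for Lipschitz losses [1], and for additive noise under an embedding condition [8]. To our knowledge, the correct bound in the generality of [16] has remained unknown.

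Here we determine this bound, using two consequences of convexity. First, the subgradients of the loss at a regularized minimizer are small on average, even if the Lipschitz constant of the loss is large. Second, the sample points at which the estimator is large act on it only through a weighted sum of their kernel functions, and they do so in a Lipschitz manner. Given the other points, the estimator therefore lies in a set with half the entropy exponent of the RKHS ball.

Under the assumptions of [16], the new inequality gives polynomially faster rates whenever $\alpha>1$ and the approximation exponent is less than one. Its weaker variance bound also holds without any dependence on the norm in the usual examples. Lower bounds show that the inequality is essentially optimal. They include a term which matters only for non-Lipschitz losses and which does not appear in the bounds for clipped estimators.

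## 2. A sharp oracle inequality for regularized risk minimizers

Let $X$ be a compact metric space, $Y\subset[-1,1]$ be compact, and $P$ be a distribution on $Z:=X\times Y$. We write $Pg$ for expectations and $P_Tg$ for averages over a sample $T\in Z^n$. Let $H$ be the RKHS of a continuous kernel $k$ with $\|\cdot\|_\infty\le\|\cdot\|_H$. Its closed unit ball is $B_H$, and $k_x:=k(x,\cdot)$. The number $t$ clipped to $[-b,b]$ is denoted by $[t]_b$.

The loss $L:Y\times\mathbb R\to[0,\infty)$ is continuous, and convex in its second variable. For some $\alpha\in[1,2]$ and $c_L\ge1$ we assume

$$L(y,0)\le1\quad\text{and}\quad |s|\le c_L(1+|t|)^{\alpha-1}\quad\text{for all } s\in\partial L(y,t).\tag{1}$$

This follows from the growth assumption of [16]. We write $L\circ f(x,y):=L(y,f(x))$ and $\mathcal R_{L,P}(f):=P(L\circ f)$. We assume that a measurable function $f^*$ attains the minimal risk $\mathcal R^*_{L,P}$, and put $g_f:=L\circ f-L\circ f^*$. The regularized minimizer and the approximation error function are

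$$f_{P,\lambda}:=\arg\min_{f\in H}\big(\lambda\|f\|_H^2+\mathcal R_{L,P}(f)\big),\qquad A(\lambda):=\lambda\|f_{P,\lambda}\|_H^2+Pg_{f_{P,\lambda}}.$$

Replacing $P$ by the empirical measure gives the estimator $f_{T,\lambda}$.

The size of $H$ is measured by covering numbers. For some $a\ge1$ and $p\in(0,2)$ we assume

$$\log\mathcal N(B_H,\delta,L_2(T_X))\le a\delta^{-p}\tag{2}$$

for all $\delta>0$ and all finite sequences $T_X$ in $X$. The variance bound of [16] is

$$Pg_f^2\le c\,(1+\|f\|_\infty)^v(Pg_f)^\vartheta,\qquad f\in H,\tag{3}$$

where $c\ge1$, $v\in[0,2]$ and $\vartheta\in(0,1]$. We only require that for every $f\in H$ there is a measurable $u_f:Z\to\mathbb R$ with

$$Pu_f^2\le c\,(1+\|f\|_\infty)^v(Pg_f)^\vartheta\quad\text{and}\quad P|g_f-u_f|\le c\,Pg_f.\tag{4}$$

The choice $u_f=g_f$ shows that (3) implies (4). The second inequality in (4) is akin to the witness condition of [7].

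Finally, for $0<\lambda\le\varepsilon\le1$ we abbreviate

$$R:=\sqrt{\varepsilon/\lambda},\quad \sigma^2:=R^v\varepsilon^\vartheta,\quad \Lambda:=\frac{a\log^4(en)}{n},\quad \bar\alpha:=\max\{\alpha,p\},\quad \bar p:=\max\{1,p\}.$$

Note that $R\ge1$ and $\sqrt\varepsilon\le\sigma\le R$. Our main result is the following.

**Theorem 2.1.** *Assume (1), (2) and (4). There is a constant $K\ge1$, depending only on $\alpha,p,c,c_L$, such that for all $n\ge1$, $\tau\ge1$, $\lambda>0$ and $\varepsilon\in[A(\lambda)+\lambda,1]$ satisfying*

$$\varepsilon\ge K\max\bigg\{\sqrt{\frac{aR^p\sigma^{2-p}}{n}},\ \big(R^{\bar\alpha}\Lambda\big)^{1/\bar p},\ \sigma\sqrt{\frac\tau n},\ \frac{R^\alpha\tau}{n}\bigg\}\tag{5}$$

*we have, with probability at least $1-e^{-\tau}$,*

$$\lambda\|f_{T,\lambda}\|_H^2+\mathcal R_{L,P}(f_{T,\lambda})-\mathcal R^*_{L,P}<A(\lambda)+\varepsilon.$$

*If $p>1$ and, in addition,*

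$$P(|f|-c)_+^\alpha\le c\,Pg_f,\qquad f\in H,\tag{6}$$

*then the second entry in (5) may be replaced by $\max\{R^\alpha\Lambda,\ R\Lambda^{1/p}\}$.*

In this notation, [16, Thm. 2.1] obtains the same risk bound from (3) and the condition

$$\varepsilon\ge K\max\bigg\{\sqrt{\frac{aR^{\alpha p}\sigma^{2-p}}{n}},\ R^\alpha\Big(\frac an\Big)^{\frac2{2+p}},\ \sigma\sqrt{\frac\tau n},\ \frac{R^\alpha\tau}{n}\bigg\}.\tag{7}$$

Thus the first entry improves by the factor $R^{(\alpha-1)p/2}$. The second improves by a power of $n$, because $\bar\alpha/\bar p\le\alpha$ and $1/\bar p>2/(2+p)$. The next theorem shows that little room is left.

**Theorem 2.2.** *Let $\alpha,p,v,\vartheta$ be as above and $K_0:=2^{24}$. Suppose that $0<2\lambda\le\varepsilon\le1/K_0$, $\sigma\le1$, $\tau\ge7$, and*

$$\max\bigg\{\sqrt{\frac{R^p\sigma^{2-p}}{n}},\ \Big(\frac{R^{\bar\alpha}}{n}\Big)^{1/\bar p},\ \sigma\sqrt{\frac\tau n},\ \frac{R^\alpha\tau}{n}\bigg\}\ge K_0\,\varepsilon.\tag{8}$$

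*Then there are $X,Y,H,L$ satisfying (1) with $c_L=1$ and (2) with an $a$ depending only on $p$, for which the following holds. For every measurable learning method $T\mapsto f_T$ there is a distribution $P$ satisfying (4) with $c=130$ and $A(\lambda)+\lambda\le\varepsilon$, such that*

$$P^n\big(\mathcal R_{L,P}(f_T)-\mathcal R^*_{L,P}\ge A(\lambda)+\varepsilon\big)>e^{-\tau}.$$

*If the first or third entry in (8) is at least $K_0\varepsilon$ and $v+\vartheta\ge2$, then $P$ can be chosen to satisfy (3).*

The restriction $v+\vartheta\ge2$ is forced by (3) unless the risk is constant on $H$. Indeed, (3) gives $(Pg_f)^{2-\vartheta}\le c(1+\|f\|_\infty)^v$, while a nonconstant convex function grows at least linearly along some ray.

Theorem 2.2 concerns the worst case over the assumptions of Theorem 2.1 at the given $\lambda$. We do not claim that the logarithm in (5) is needed, or that (5) is optimal when $\sigma>1$. For $v=0$ the latter case does not occur.

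Theorem 2.1 is proved in Section 4. Section 5 contains the proof of Theorem 2.2 and the details of the following applications, in which $a$ and $\tau$ are fixed.

**Example 2.3** (Learning rates). Suppose that $A(\lambda)\le C\lambda^\beta$ with $\beta\in(0,1]$, and let $r:=(1-\beta)/(2\beta)$. For suitable $\lambda$, Theorem 2.1 gives the rate $n^{-1/\gamma}$ up to a logarithmic factor, where

$$\gamma=\max\big\{2-(1-\tfrac p2)(\vartheta-vr)+pr,\ \ \bar p+\bar\alpha r\big\}.$$

Condition (7) gives $n^{-1/\gamma_0}$, where

$$\gamma_0=\max\big\{2-(1-\tfrac p2)(\vartheta-vr)+\alpha pr,\ \ (1+\tfrac p2)(1+\alpha r)\big\}.$$

We have $\gamma<\gamma_0$ whenever $\alpha>1$ and $\beta<1$. For $\alpha=v=2$, $p=\vartheta=1$ and $\beta=1/2$, for instance, $n^{-1/3}$ improves to $n^{-2/5}$. It improves to $n^{-1/2}$ if (4) holds with $v=0$.

**Example 2.4** (Variance bounds that do not depend on the norm). Suppose that $L(y,[t]_b)\le L(y,t)$ for some $b>0$, and that $Pg_{[f]_b}^2\le c(Pg_{[f]_b})^\vartheta$ for $f\in H$. Then (4) holds with $v=0$. The first, third and fourth entries of (5) are now those known for the *clipped* estimator from [15, Thm. 7.23], which uses a weaker, averaged form of (2). The second entry costs at most a logarithmic factor if $p\le1$, if $p\ge\alpha$, or if (6) holds. In these cases clipping is therefore not needed. The logistic loss cannot be clipped, but it satisfies (4) with $v=0$ and $\vartheta=1$ whenever $0<P(y=1|x)<1$ for all $x$.

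**Example 2.5** (Regression with the loss $|y-t|^\alpha$). Let $1<\alpha\le2$, $f^*\in H$, and $\lambda=n^{-\kappa}$ with $\frac2{2+p}<\kappa<1$, so that $\lambda$ is smaller than its optimal value. Then the excess risk of $f_{T,\lambda}$ for this loss is at most of order

$$n^{-\frac2{2+p}+(\kappa-\frac2{2+p})\frac p2}.$$

For $\alpha=2$ this is known from spectral methods [4, 6]. In [16, Example 2.3] the factor $p/2<1$ is replaced by $\alpha/(2-\alpha)>1$, which suggested that small $\alpha$ protects against too little regularization. In this range of $\kappa$, the improved exponent does not depend on $\alpha$.

## 3. A concentration result at the regularized minimizer

This section compares empirical and true means at the minimizer itself, rather than uniformly over a ball. It uses (1) and (2) but no variance bound. The argument combines the stability of strongly convex minimization [3] with chaining over the possible outputs of an algorithm, an idea also used in [12].

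Fix $0<\lambda\le\varepsilon\le1$ and put $\mathcal F:=2RB_H$. Let $\tilde f$ be the minimizer of $\lambda\|f\|_H^2+P_T(L\circ f)$ over $\mathcal F$. By strong convexity it is unique and depends continuously on $T$.

Let $C_0\ge1$, let $m_0:Z\to[1,C_0R]$ be measurable with $Pm_0^\alpha\le3$, and set $m(z,t):=m_0(z)+|t|$. We call a measurable $\psi:Z\times\mathbb R\to\mathbb R$ *admissible* if

$$|\psi(z,t)|\le C_0\,m(z,t)^\alpha,\qquad |\psi(z,t)-\psi(z,t')|\le C_0\max\{m(z,t),m(z,t')\}^{\alpha-1}|t-t'|.$$

For $z=(x,y)$ we write $\psi_f(z):=\psi(z,f(x))$.

**Theorem 3.1.** *Let $\psi,\chi$ be admissible with $|\psi|\le\chi$, and let $\eta\in(0,1/2]$. There is a $K$, depending only on $\alpha,p,c_L,C_0,\eta$, such that for $\tau\ge1$ and*

$$\varepsilon\ge K\max\big\{(R^{\bar\alpha}\Lambda)^{1/\bar p},\ R^\alpha\tau/n\big\}\tag{9}$$

*we have, with probability at least $1-e^{-\tau}/2$,*

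$$|(P-P_T)\psi_{\tilde f}|\le\eta\,(P\chi_{\tilde f}+\varepsilon).$$

*If $p>1$ and $\chi\ge(m-C_0)_+^\alpha$, the first entry in (9) may be replaced by $\max\{R^\alpha\Lambda,R\Lambda^{1/p}\}$.*

In this section $C$ denotes constants that depend only on $\alpha,p,c_L,C_0,\eta$, and not on $K$. Both versions of (9) imply $R\le n$ and $1/\varepsilon\le n$.

We begin with three bounds for $s\in\partial L(y,t)$:

$$L(y,t)\le1+st,\qquad |st|\le st+2,\qquad |s|\le2c_L(1+|st|)^{1-1/\alpha}.\tag{10}$$

The first follows from $1\ge L(y,0)\ge L(y,t)-st$. It gives $st\ge-1$ and hence the second. The third is clear for $|t|\le1$. For $|t|>1$ it follows from $|s|^\alpha\le2c_L|st|^{\alpha-1}$.

We also need the duality theorem of Artstein, Milman and Szarek [2]. It provides a universal constant $c_0$ such that $\log N(D,c_0\mathcal K^\circ)\le c_0\log N(\mathcal K,D)$ for every symmetric convex body $\mathcal K$ in a Euclidean space with unit ball $D$. Here $\mathcal K^\circ$ is the polar body, and $N(U,V)$ is the number of translates of $V$ needed to cover $U$. The next lemma combines this theorem with a volume estimate for greedy selection (compare [9]) and Maurey's sampling argument.

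**Lemma 3.2.** *Let $x_1,\dots,x_N\in X$, let $\mathcal K$ be the absolutely convex hull of $k_{x_1},\dots,k_{x_N}$, and let $\ell_\infty$ refer to the seminorm $\max_i|f(x_i)|$. Then for all $\delta>0$,*

$$\log\mathcal N(\mathcal K,\delta,H)+\log\mathcal N(B_H,\delta,\ell_\infty)\le Ca\log(eN)\,\delta^{-p}.$$

*Proof.* In the span of the $k_{x_i}$, the polar of $\mathcal K$ is the $\ell_\infty$ unit ball. By duality it suffices to bound the first summand. Since $\mathcal K\subset B_H$, we may assume $\delta<1$.

Let $d:=\lceil a\delta^{-p}\rceil$. Choose $d$ of the vectors $k_{x_i}$ successively, with repetitions allowed, each at maximal distance from the span of its predecessors. Call these distances $r_1\ge\dots\ge r_d$, and let $E$ be the span of the chosen vectors. Every $k_{x_i}$ is within distance $r_d$ of $E$.

Evaluation at the chosen points maps $B_H$ onto an ellipsoid in $\mathbb R^d$ whose volume is $r_1\cdots r_d$ times that of the unit ball. By (2) this ellipsoid is covered by at most $e^d$ Euclidean balls of radius $\delta\sqrt d$. Hence $r_d\le e\delta\sqrt d$.

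Let $Q$ be the orthogonal projection onto $E^\perp$. Each point of $Q\mathcal K$ is the mean of a random vector with values in $\{\pm Qk_{x_i}\}$. Averaging $d$ independent copies shows that it lies within $r_d/\sqrt d\le e\delta$ of one of at most $(2N)^d$ averages. Adding a $\delta$-net of the unit ball of $E$ gives

$$\log\mathcal N(\mathcal K,4\delta,H)\le d\log(6N/\delta).$$

This suffices for $\delta\ge N^{-2/p}$. For smaller $\delta$ we use the volume bound $N\log(3/\delta)\le\delta^{-p/2}\log(3/\delta)\le C\delta^{-p}$. □

The following variant of Dudley's inequality is in the spirit of [10, 14].

**Lemma 3.3.** *Let $V\subset[-b,b]^N$, let $\zeta$ be a vector of independent symmetric signs, and put $J:=\int_0^1\sqrt{t^{-1}\log\mathcal N(V,bt,\ell_\infty)}\,dt$. For $u\ge1$, with probability at least $1-e^{-u}$, all $w\in V$ satisfy*

$$|\langle\zeta,w\rangle|\le\eta\|w\|_1+Cb\,(J^2+u).$$

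*Proof.* Let $V_\rho:=\{w\in V:\|w\|_1\le\rho\}$. Its elements have Euclidean norm at most $\sqrt{b\rho}$. Two of them in a common $\ell_\infty$ ball of radius $bt$ have Euclidean distance at most $2\sqrt{b\rho t}$. The tail form of Dudley's inequality [19, Thm. 8.1.6] therefore gives, for $u'\ge1$,

$$\sup_{w\in V_\rho}|\langle\zeta,w\rangle|\le C\sqrt{b\rho}\,(J+\sqrt{u'})$$

with probability at least $1-e^{-u'}$. Apply this with $\rho_j:=2^j\rho_0$ and $u'=u+j+1$ for all $j\ge0$. If $\rho_0$ is a large enough multiple of $b(J^2+u)$, each right-hand side is at most $\eta\rho_j/2$. For given $w$, use the least $j$ with $\|w\|_1\le\rho_j$. □

Now fix $z_1,\dots,z_{2n}\in Z$. For $I\subset\{1,\dots,2n\}$ put

$$\Phi_I(f):=\lambda\|f\|_H^2+\frac1n\sum_{i\in I}L(y_i,f(x_i)).$$

Given independent symmetric signs $\zeta_1,\dots,\zeta_{2n}$, let $S:=\{i:\zeta_i=1\}$, and let $f_S$ minimize $\Phi_S$ over $\mathcal F$.

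**Lemma 3.4.** *Suppose that $\sum_im_0(z_i)^\alpha\le8n$. Under either set of assumptions in Theorem 3.1, with $K$ large enough, we have with probability at least $1-e^{-\tau}/(48n)$*

$$\Big|\sum_{i=1}^{2n}\zeta_i\psi_{f_S}(z_i)\Big|\le\eta\Big(\sum_{i=1}^{2n}\chi_{f_S}(z_i)+n\varepsilon\Big).$$

*Proof.* Write $m_i(f):=m(z_i,f(x_i))$ and $a_n:=a\log(en)$. Let $\mathcal K$ and $\ell_\infty$ be as in Lemma 3.2 with $N=2n$.

*Step 1: the subgradients.* By optimality there are $s_i\in\partial L(y_i,f_S(x_i))$, $i\in S$, such that

$$\Big\langle2\lambda f_S+\frac1n\sum_{i\in S}s_ik_{x_i},\ f-f_S\Big\rangle\ge0,\qquad f\in\mathcal F.\tag{11}$$

Taking $f=0$ gives $\sum_Ss_if_S(x_i)\le0$, so $\sum_S|s_if_S(x_i)|\le4n$ by (10). Moreover, (10) and Young's inequality give $|s_i|m_0(z_i)\le2c_L(1+|s_if_S(x_i)|+m_0(z_i)^\alpha)$. Summing, we find

$$\sum_{i\in S}|s_i|\,m_i(f_S)\le32c_Ln.\tag{12}$$

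*Step 2: the layers.* For $M=2,4,8,\dots$ fix a minimal $M/2$-net of $\mathcal F$ in $\ell_\infty$, and let $\pi_Mf$ be a net point nearest to $f\in\mathcal F$. Put $U_M(f):=\{i:m_i(\pi_Mf)\ge3M/2\}$ and $U_1(f):=\{1,\dots,2n\}$. Then

$$\{i:m_i(f)\ge2M\}\subset U_M(f)\subset\{i:m_i(f)\ge M\}.$$

Hence the sets $I_M(f):=U_M(f)\setminus U_{2M}(f)$ partition the indices as $M$ runs through the powers of two in $[1,(C_0+2)R]$. There are at most $C\log(en)$ such $M$, and $M\le m_i(f)<4M$ on $I_M(f)$. The set $I_M(f)$ is determined by two net points. By Lemma 3.2 the family $\mathcal I_M:=\{I_M(f):f\in\mathcal F\}$ thus satisfies

$$\log|\mathcal I_M|\le Ca_n(R/M)^p.\tag{13}$$

*Step 3: the entropy of one layer.* Fix $M$, a set $I\in\mathcal I_M$, and the signs outside $I$. For $\xi\in H$ let $G(\xi)$ minimize $\Phi_{S\setminus I}(f)+\langle\xi,f\rangle$ over $\mathcal F$. Strong convexity gives $\|G(\xi)-G(\xi')\|_H\le\|\xi-\xi'\|_H/(2\lambda)$. Define

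$$\mathcal F_{M,I}:=\big\{f\in G(32c_LM^{-1}\mathcal K):\ M\le m_i(f)\le4M\text{ for all }i\in I\big\}.$$

This set does not depend on the signs in $I$. If $I_M(f_S)=I$, it contains $f_S$. Indeed, (11) shows that $f_S=G(\xi)$ for $\xi:=\frac1n\sum_{i\in S\cap I}s_ik_{x_i}$, and (12) shows that $\xi\in32c_LM^{-1}\mathcal K$.

Cover $32c_LM^{-1}\mathcal K$ by $H$-balls of radius $r$. The image of each ball under $G$ lies in an $H$-ball of radius $r/(2\lambda)$, which we cover in $\ell_\infty$. Using both parts of Lemma 3.2 and choosing $r:=\sqrt{\lambda\delta/M}$, we obtain

$$\log\mathcal N(\mathcal F_{M,I},\delta,\ell_\infty)\le Ca_n\Big((Mr)^{-p}+\Big(\frac r{\lambda\delta}\Big)^p\Big)\le Ca_n(\lambda M\delta)^{-p/2}.$$

Since $\mathcal F_{M,I}\subset\mathcal F$, the bound $Ca_n(R/\delta)^p$ holds as well.

Let $V:=\{(\psi_f(z_i))_{i\in I}:f\in\mathcal F_{M,I}\}$ and $b:=C_0(4M)^\alpha$. By admissibility, $V\subset[-b,b]^I$, and the map from $\mathcal F_{M,I}$ to $V$ is $b/(4M)$-Lipschitz in $\ell_\infty$. Since $\lambda=\varepsilon/R^2$, it follows that

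$$\log\mathcal N(V,bt,\ell_\infty)\le Ca_n(R/M)^p\min\{t^{-p},(\varepsilon t)^{-p/2}\}.\tag{14}$$

As $p<2$, we have

$$\int_0^\varepsilon\varepsilon^{-\frac p4}t^{-\frac12-\frac p4}\,dt+\int_\varepsilon^1t^{-\frac{1+p}2}\,dt\le C\varepsilon^{\frac{1-\bar p}2}\log(e/\varepsilon).$$

The integral in Lemma 3.3 therefore satisfies $J^2\le Ca\log^3(en)(R/M)^p\varepsilon^{1-\bar p}$.

*Step 4: summation.* For every pair $(M,I)$, apply Lemma 3.3 conditionally on the signs outside $I$, with $u:=\tau+C\log(en)+\log|\mathcal I_M|$. For suitable $C$ the total probability of failure is at most $e^{-\tau}/(48n)$. Outside the exceptional event, (13) and Step 3 show for every $M$ and $I=I_M(f_S)$ that

$$\Big|\sum_{i\in I}\zeta_i\psi_{f_S}(z_i)\Big|\le\eta\sum_{i\in I}\chi_{f_S}(z_i)+CM^\alpha\Big(\tau+\log(en)+a\log^3(en)(R/M)^p\varepsilon^{1-\bar p}\Big).\tag{15}$$

We have $\sum_MM^\alpha\le CR^\alpha$ and $\sum_MM^\alpha(R/M)^p\le CR^{\bar\alpha}\log(en)$. By (9) the remainders in (15) sum to at most

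$$C\big(R^\alpha\tau+n\Lambda R^{\bar\alpha}\varepsilon^{1-\bar p}\big)\le Cn\varepsilon/K.$$

This proves the lemma under the first set of assumptions.

Now let $p>1$ and $\chi\ge(m-C_0)_+^\alpha$. We keep the argument for $M<2C_0$. For $M\ge2C_0$ we have $\chi_f(z_i)\ge(M/2)^\alpha$ whenever $f\in\mathcal F_{M,I}$ and $i\in I$. Here we apply Lemma 3.3 to a minimal $\eta(M/2)^\alpha$-net $V'\subset V$ instead of $V$. By (14), this net has $J^2\le4\log|V'|\le Ca_n(R/M)^p$. Passing to the nearest net point changes the vector of $f$ by at most $\eta\sum_I\chi_f(z_i)$ in $\ell_1$. For these $M$, (15) thus holds with $3\eta$ in place of $\eta$ and without the factor $\varepsilon^{1-\bar p}$. The remainders now sum to at most

$$C\big(R^\alpha\tau+n\Lambda R^{\bar\alpha}+n\Lambda R^p\varepsilon^{1-p}\big).$$

This is again at most $Cn\varepsilon/K$, since $\Lambda R^\alpha\le\varepsilon/K$ and $\Lambda R^p\le\varepsilon^p/K$. Replacing $\eta$ by $\eta/3$ completes the proof. □

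*Proof of Theorem 3.1.* Let $T'$ be an independent copy of $T$. We can generate the pair by drawing $z_1,\dots,z_{2n}$ and taking for $T$ the points indexed by $S$, conditioned on $|S|=n$. This condition has probability at least $1/(3n)$. Moreover, Bernstein's inequality and (9) show that $\sum_im_0(z_i)^\alpha>8n$ has probability at most $\exp(-n/(CR^\alpha))\le e^{-\tau}/8$.

Apply Lemma 3.4 to the pairs $(\psi,\chi)$ and $(\chi,\chi)$, and omit the subscript $\tilde f$. With probability at least $1-e^{-\tau}/4$ we obtain

$$\max\big\{|(P_T-P_{T'})\psi|,\ |(P_T-P_{T'})\chi|\big\}\le\eta\,(P_T\chi+P_{T'}\chi+\varepsilon).\tag{16}$$

Given $T$, the variances of $P_{T'}\psi$ and $P_{T'}\chi$ are at most $CR^\alpha P\chi/n\le C\varepsilon P\chi/K$. For large $K$, Chebyshev's inequality shows that with conditional probability at least $1/2$,

$$\max\big\{|(P-P_{T'})\psi|,\ |(P-P_{T'})\chi|\big\}\le\eta\,(P\chi+\varepsilon).\tag{17}$$

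Suppose that both inequalities hold. Since $\eta\le1/2$, (16) gives $P_T\chi\le3P_{T'}\chi+\varepsilon$. By (17) the right-hand side of (16) is then at most $6\eta(P\chi+\varepsilon)$, and hence $|(P-P_T)\psi|\le7\eta(P\chi+\varepsilon)$.

Consequently, if $T$ violates the last inequality, then (16) fails with conditional probability at least $1/2$. Such samples $T$ have probability at most $e^{-\tau}/2$. It remains to replace $\eta$ by $\eta/7$. □

## 4. Proof of the main result

We linearize the loss at $f_0:=f_{P,\lambda}$, as is also done in [8], and truncate the linear term. The truncated term is handled by local Rademacher averages as in [16], and the remainder by Theorem 3.1. From now on $C$ depends only on $\alpha,p,c,c_L$. Since $\lambda\|f_0\|_H^2\le A(\lambda)\le\varepsilon$, we have $\|f_0\|_H\le R$.

The general representer theorem [15, Thm. 5.8] provides a measurable function $s_0$ with

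$$s_0(x,y)\in\partial L(y,f_0(x))\quad\text{and}\quad P(s_0f)=-2\lambda\langle f_0,f\rangle\quad\text{for all }f\in H.\tag{18}$$

We put $m_0:=(1+|s_0f_0|)^{1/\alpha}$. The first lemma is the reason why $\alpha$ disappears from the leading term.

**Lemma 4.1.** *We have $Pm_0^\alpha\le3$ and $Ps_0^2\le12c_L^2$. Moreover,*

$$L\circ f_0\le m_0^\alpha,\qquad |s_0|\le2c_Lm_0^{\alpha-1},\qquad m_0\le2c_L(1+|f_0|)\le4c_LR.$$

*Proof.* The pointwise bounds follow from (10) and (1). By (18) we have $P(s_0f_0)\le0$, so (10) yields $P|s_0f_0|\le2$ and thus $Pm_0^\alpha\le3$. Finally, $s_0^2\le4c_L^2m_0^\alpha$ because $2\alpha-2\le\alpha$. □

For $f\in\mathcal F$ define

$$D(f):=\lambda\|f\|_H^2+Pg_f-A(\lambda)\ge0,\qquad \rho(f):=1+D(f)/\varepsilon.$$

Then $Pg_f\le\rho(f)\varepsilon$ and $\rho(f_0)=1$. With $B:=\sigma^2/\varepsilon$ we decompose

$$L\circ f-L\circ f_0=\varphi_f+\psi_f,\qquad \varphi_f:=[s_0(f-f_0)]_B.$$

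**Lemma 4.2.** *All $f\in\mathcal F$ satisfy $P\varphi_f^2\le C\rho(f)\sigma^2$ and $P|\psi_f|\le C\rho(f)\varepsilon$.*

*Proof.* Let $\ell:=s_0(f-f_0)$ and $h:=L\circ f-L\circ f_0-\ell\ge0$. By (18) we have $D(f)=\lambda\|f-f_0\|_H^2+Ph$, so $Ph\le\rho(f)\varepsilon$. Write $\ell=U+W$, where

$$U:=u_f-u_{f_0},\qquad W:=(g_f-u_f)-(g_{f_0}-u_{f_0})-h.$$

Then (4) gives $PU^2\le C\rho(f)\sigma^2$ and $P|W|\le C\rho(f)\varepsilon$. Both assertions now follow from

$$\varphi_f^2\le2U^2+2B|W|,\qquad |\psi_f|\le h+(|\ell|-B)_+\le h+|W|+\frac{U^2}{4B}.\qquad\square$$

**Lemma 4.3.** *If $K$ is large enough, then with probability at least $1-e^{-\tau}/2$ all $f\in\mathcal F$ satisfy $(P-P_T)\varphi_f\le\rho(f)\varepsilon/8$.*

*Proof.* Every finitely supported probability measure $\mu$ on $X$ is bounded by twice an empirical measure. Hence (2) holds for $L_2(\mu)$ with $2a$ in place of $a$. Choosing weights proportional to $s_0(z_i)^2$, we obtain

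$$\log\mathcal N(\{\varphi_f:f\in\mathcal F\},\delta,L_2(T))\le Ca\big(R\|s_0\|_{L_2(T)}/\delta\big)^p.$$

For $j\ge0$ let $\mathcal F_j:=\{f\in\mathcal F:\rho(f)\le2^j\}$, and put

$$W_j:=\mathbb E\sup_{f\in\mathcal F_j}\Big|\frac1n\sum_{i=1}^n\zeta_i\varphi_f(z_i)\Big|,\qquad \hat\sigma_j^2:=\sup_{f\in\mathcal F_j}P_T\varphi_f^2.$$

Symmetrization, the contraction principle and Lemma 4.2 give $\mathbb E\hat\sigma_j^2\le C2^j\sigma^2+8BW_j$. The class contains $\varphi_{f_0}=0$. Thus Dudley's inequality, Hölder's inequality, Lemma 4.1 and the first entry of (5) yield

$$W_j\le C\sqrt{\frac{aR^p}n}\;\mathbb E\Big(\|s_0\|_{L_2(T)}^{p/2}\hat\sigma_j^{1-p/2}\Big)\le C\sqrt{\frac{aR^p\sigma^{2-p}}n}\Big(2^j+\frac{W_j}\varepsilon\Big)^{\frac{2-p}4}\le\frac CK(2^j\varepsilon+W_j).$$

Since $W_j\le B<\infty$, we get $W_j\le C2^j\varepsilon/K$ for large $K$.

Put $\tau_j:=2^j(\tau+2)$. By symmetrization and Talagrand's inequality in the form of [16, Thm. 3.2], with probability at least $1-e^{-\tau_j}$,

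$$\sup_{f\in\mathcal F_j}(P-P_T)\varphi_f\le6W_j+\sqrt{\frac{C2^j\sigma^2\tau_j}n}+\frac{2B\tau_j}n\le\frac{C2^j\varepsilon}K.$$

The last step uses the third entry of (5), which also gives $B\tau/n\le\varepsilon/K^2$. We have $\sum_je^{-\tau_j}\le e^{-\tau}/2$, and every $f\in\mathcal F$ lies in some $\mathcal F_j$ with $2^j\le2\rho(f)$. The assertion follows. □

*Proof of Theorem 2.1.* By (1) and Lemma 4.1, the function

$$\psi(z,t):=L(y,t)-L(y,f_0(x))-[s_0(z)(t-f_0(x))]_B$$

is admissible for every sufficiently large $C_0$, depending only on $c_L$.

For the first assertion we take $\chi:=|\psi|$. For the second we take $\chi:=|\psi|+(m-C_0)_+^\alpha$, with $C_0\ge2c_L(1+2c)$ so large that $\chi$ is admissible. In this case Lemma 4.1 gives

$$\big(m(z,f(x))-C_0\big)_+\le2c_L\big((|f_0(x)|-c)_++(|f(x)|-c)_+\big).$$

Lemma 4.2, together with (6) in the second case, shows that $P\chi_f\le C\rho(f)\varepsilon$ for all $f\in\mathcal F$.

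Theorem 3.1 with a sufficiently small $\eta$ now gives $(P-P_T)\psi_{\tilde f}\le\rho(\tilde f)\varepsilon/8$ with probability at least $1-e^{-\tau}/2$. The regularized empirical risk of $\tilde f$ is at most that of $f_0\in\mathcal F$. Together with Lemma 4.3 we obtain, with probability at least $1-e^{-\tau}$,

$$D(\tilde f)\le(P-P_T)(\varphi_{\tilde f}+\psi_{\tilde f})\le\tfrac14\big(\varepsilon+D(\tilde f)\big).$$

Thus $D(\tilde f)\le\varepsilon/3$. In particular $\lambda\|\tilde f\|_H^2<2\varepsilon$, so $\tilde f$ lies in the interior of $\mathcal F$. By convexity it is then the unconstrained minimizer $f_{T,\lambda}$, and $D(f_{T,\lambda})<\varepsilon$ is the desired inequality. □

## 5. Examples

We first verify Examples 2.3–2.5, and then construct the examples that prove Theorem 2.2.

In Example 2.3 take $\varepsilon$ to be a constant multiple of $\lambda^\beta$. Then $R\asymp\varepsilon^{-r}$ and $\sigma^2\asymp\varepsilon^{\vartheta-vr}$. Solving the first two conditions in (5) and (7) for $n$ gives the exponents $\gamma$ and $\gamma_0$. Up to constants, the third condition follows from the first because $\sigma\le R$, and the fourth follows from the second.

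In Example 2.4 take $u_f:=g_{[f]_b}$. Then $u_f\le g_f$ and $Pu_f\ge0$, which gives (4). Up to constants, the condition $\varepsilon\ge R^\alpha/n$ follows from the fourth entry of (5). The condition $\varepsilon\ge Rn^{-1/p}$ follows from the first, because $\sigma\ge\varepsilon$. This proves the claim about the second entry. For the logistic loss we use the standard identity $Pe^{-g_f}=1$, which gives $Pg_f=P(e^{-g_f}-1+g_f)$. Since

$$e^{-t}-1+t\ge\max\{e^{-1}\min\{t,1\}^2,\ (t-1)_+\},$$

condition (4) holds with $u_f:=\min\{g_f,1\}$ and $c=e$.

In Example 2.5 the loss is Lipschitz and strongly convex on $[-1,1]$, so $Pg_{[f]_1}^2\le c\,Pg_{[f]_1}$ with $c$ depending only on $\alpha$. Moreover,

$$|y-t|^\alpha\ge|y-[t]_1|^\alpha+(|t|-1)_+^\alpha.$$

Hence (6) holds, and (4) holds with $v=0$ and $\vartheta=1$. We also have $A(\lambda)\le\lambda\|f^*\|_H^2$. Let $\varepsilon$ be a large multiple of $\lambda+1/(\lambda^{p/2}n)$. Then the first and third conditions in (5) hold. The others hold for large $n$, because $R^\alpha\le\varepsilon/\lambda$, $\Lambda/\lambda\to0$, and $R^2\Lambda^{2/p}=\varepsilon(\Lambda/\lambda^{p/2})^{2/p}=o(\varepsilon^2)$. This gives the stated rate.

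*Proof of Theorem 2.2.* We use two constructions. In both, $X$ is a finite set containing $\{1,\dots,d\}$, and the kernel is

$$k(x,x'):=\phi(x)\phi(x')+h^2\mathbf 1\{x=x'\in\{1,\dots,d\}\},\qquad |\phi|\le\tfrac12,\quad h:=\tfrac12d^{1/2-1/p}.$$

The elements of $H$ are the functions $f=w_0\phi+h\sum_{j=1}^dw_j\mathbf 1_{\{j\}}$, and $\|f\|_H$ is the least Euclidean norm of such a vector $w$. For any probability measure $\mu$, the second summand maps the unit ball to an ellipsoid in $L_2(\mu)$ whose $j$th largest semi-axis is at most $h/\sqrt j\le j^{-1/p}$. Such ellipsoids have entropy at most $C_p\delta^{-p}$ (see [5, Sec. 1.3]). The first summand is one-dimensional, so (2) holds with $a=a(p)$.

We use Assouad's method [18, Ch. 2]. Let $P_\omega$, $\omega\in\{\pm1\}^d$, be distributions such that neighbouring ones have Kullback–Leibler divergence at most $\Delta$ in at least one direction. By the Bretagnolle–Huber inequality, the two error probabilities of any test between neighbours sum to at least $\frac12e^{-n\Delta}$. Any estimator of a uniformly distributed $\omega$ therefore makes at least $\frac d4e^{-n\Delta}$ errors on average. Suppose that

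$$n\Delta\le\tfrac12,\qquad\text{or}\qquad d=1\ \text{ and }\ n\Delta\le\tau/2.\tag{19}$$

Then for some $\omega$ it makes at least $d/16$ errors with probability at least $1/16$ or $\frac14e^{-\tau/2}$, respectively. Both numbers exceed $e^{-\tau}$. It thus suffices to find families that satisfy (4), (19) and $A(\lambda)\le\varepsilon/2$, and in which $d/16$ errors force an excess risk of at least $2\varepsilon$.

*First construction.* Suppose that the first or third entry of (8) is at least $2^{10}\varepsilon$. Take $d:=\lfloor(R/\sigma)^p\rfloor$ or $d:=1$, respectively. Let $L(y,t):=|y-t|$, $Y:=[-1,1]$ and $X:=\{-1,0,1,\dots,d\}$. Put $\phi(-1):=1/2$, $\phi(0):=1/(2R)$, and $\phi:=0$ elsewhere. Let $s:=\sigma/4$ and $\pi:=2^8\varepsilon/\sigma\le1/2$.

Under $P_\omega$ the point $0$ has mass $1/2$ and label $1/4$. Each $j\ge1$ has mass $1/(2d)$ and label $\pm\omega_js$ with probability $(1\pm\pi)/2$. There is a Bayes function $f^*\in H$ with $f^*(0)=1/4$, $f^*(j)=\omega_js$ and

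$$\|f^*\|_H^2\le R^2/4+4s^2d^{2/p}\le R^2/2.$$

Hence $A(\lambda)\le\varepsilon/2$. The conditional excess risk of the value $t$ at $j$ is

$$\pi\,|[t]_s-\omega_js|+(|t|-s)_+.$$

Estimate $\omega_j$ by the sign of $f_T(j)$. Each error costs at least $\pi s/(2d)=32\varepsilon/d$, as required. Moreover, we can take $\Delta=2\pi^2/d=2^{17}\varepsilon^2/(\sigma^2d)$, which gives (19) in both cases.

To check (4), let $u_f:=g_{[f]_s}\mathbf 1\{x\ge1\}$. Then $0\le g_f-u_f\le1+\|f\|_\infty$ and $0\le Pu_f\le Pg_f$, so $P|g_f-u_f|\le Pg_f$. Furthermore,

$$Pu_f^2\le\min\Big\{4s^2,\frac{2s}\pi Pu_f\Big\}\le\sigma^2\min\Big\{1,\frac{Pg_f}\varepsilon\Big\}\le\min\big\{1,R^v(Pg_f)^\vartheta\big\}.$$

If $|f(0)|\ge1/8$, then $\|f\|_\infty\ge|f(-1)|\ge R/8$. Otherwise $Pg_f\ge1/16$. In both cases (4) holds with $c=64$. If $v+\vartheta\ge2$, Jensen's inequality also gives

$$P(g_f-u_f)^2\le(1+\|f\|_\infty)^{2-\vartheta}P(g_f-u_f)^\vartheta\le(1+\|f\|_\infty)^v(Pg_f)^\vartheta,$$

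so (3) holds with $c=130$.

*Reduction of the remaining cases.* If $p\le1$, the second entry of (8) is at most the fourth. If the fourth is at least $K_0\varepsilon$ and $R<4$, then $\sigma^2\ge\varepsilon$ shows that the third is at least $2^{10}\varepsilon$. If $p>1$, $R<4$, and the second is at least $K_0\varepsilon$, then $R^p/n\ge K_0\varepsilon^p/4$, so the first is at least $2^{10}\varepsilon$. We may therefore assume that $R\ge4$ and that one of the following holds:

- (i) $p>1$ and $R^{\bar\alpha}/n\ge K_0\varepsilon^p$;
- (ii) $R^\alpha\tau/n\ge K_0\varepsilon$.

In case (i) we may also assume $\bar\alpha=\alpha$, since otherwise the first entry is again at least $2^{10}\varepsilon$.

*Second construction.* Put $(\theta,\mu):=(2^8\varepsilon,1)$ in case (i) and $(\theta,\mu):=(1,2^8\varepsilon)$ in case (ii). Let $d:=\lfloor\theta^{-p}\rfloor$, $M:=R/4\ge1$ and $q:=M^{-\alpha}/2$. On $Y:=\{-1,1\}$ define

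$$L(1,t):=\tfrac14(1+\theta-t/M)_+,\qquad L(-1,t):=M^{\alpha-1}(t-M)_+.$$

This loss satisfies (1) with $c_L=1$. Let $X:=\{0,1,\dots,d\}$, with $\phi(0):=0$ and $\phi:=1/2$ elsewhere.

Under $P_\omega$ the point $0$ has mass $1-\mu$ and label $-1$. Each $j\ge1$ has mass $\mu/d$. If $\omega_j=1$, its label is always $1$. If $\omega_j=-1$, its label is $-1$ with probability $q$.

Consider the prediction $t=Ms$ at $j$. If $\omega_j=1$, the value $s=1+\theta$ is optimal, and the excess loss is $\frac14(1+\theta-s)_+\ge0$. If $\omega_j=-1$, the conditional risk is

$$\tfrac{1-q}4(1+\theta-s)_++\tfrac12(s-1)_+,$$

so $s=1$ is optimal. The conditional excess risk is then at least $\frac14(s-1)_+$, and the negative part of the excess loss is at most $\frac14(s-1)_+$. Consequently $P|g_f|\le3Pg_f$, and (4) holds with $u_f=0$. The Bayes function just described, with $f^*(0)=0$, satisfies

$$\|f^*\|_H^2\le4M^2+4\theta^2M^2d^{2/p}\le R^2/2.$$

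Hence $A(\lambda)\le\varepsilon/2$.

Estimate $\omega_j$ by the sign of $f_T(j)-M(1+\theta/2)$. Each error costs at least $\theta\mu/(8d)=32\varepsilon/d$. Finally, we can take

$$\Delta=\frac\mu d\log\frac1{1-q}\le\frac{16\mu}{dR^\alpha}.$$

In case (i) this gives $n\Delta\le2^{21}n\varepsilon^p/R^\alpha\le1/2$. In case (ii) we have $d=1$ and $n\Delta\le2^{12}n\varepsilon/R^\alpha\le\tau/2$. Thus (19) holds in both cases. □

## References

[1] Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.* **47**.

[2] Artstein, S., Milman, V. and Szarek, S. J. (2004). Duality of metric entropy. *Ann. of Math.* **159**.

[3] Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2**.

[4] Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* **7**.

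[5] Carl, B. and Stephani, I. (1990). *Entropy, Compactness and the Approximation of Operators*. Cambridge University Press.

[6] Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* **21**.

[7] Grünwald, P. D. and Mehta, N. A. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *J. Mach. Learn. Res.* **21**.

[8] Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993.

[9] Li, Y. and Siegel, J. W. (2024). Entropy-based convergence rates of greedy algorithms. *Math. Models Methods Appl. Sci.* **34**.

[10] Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

[11] Mendelson, S. and Neeman, J. (2010). Regularization in kernel learning. *Ann. Statist.* **38**.

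[12] Sachs, S., van Erven, T., Hodgkinson, L., Khanna, R. and Şimşekli, U. (2023). Generalization guarantees via algorithm-dependent Rademacher complexity. arXiv:2307.02501.

[13] Schölpple, M., Liu, F. and Steinwart, I. (2026). Self-regularized learning methods. arXiv:2603.17160.

[14] Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems* **23**.

[15] Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

[16] Steinwart, I., Hush, D. and Scovel, C. (2006). A new concentration result for regularized risk minimizers. arXiv:math/0612779.

[17] Steinwart, I., Hush, D. and Scovel, C. (2006). An oracle inequality for clipped regularized risk minimizers. *Advances in Neural Information Processing Systems* **19**.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

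[19] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
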